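# The Width–Label Frontier of Universal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained representation should serve many tasks (*universality*) and need few labels on each (*label efficiency*). Shi et al. (2023) found that contrastive learning trades one property for the other. They asked whether other methods face the same trade-off and whether both properties can be had together. We answer these questions, up to logarithmic factors, in a model where the features of different tasks co-occur. There are $T$ tasks with $r$ features each, and a typical input contains the features of $L$ tasks. A representation built for one task needs $\Theta(r)$ labels. The best universal representation of width $k$ needs
$$\tilde\Theta\Big(r+\frac{(rL)^2}{\min\{k,\,rT\}}\Big)$$
labels for linear probing when $k\gtrsim rL$, and no number of labels suffices at smaller widths. The lower bound covers all nonlinear representations and all probes in the span of the training features, under polynomial bounds on magnitudes. On linear data, every minimizer of a contrastive loss attains the frontier. Universality alone thus requires width $\Theta(rL)$. Universality with label efficiency requires width $\tilde\Theta(rL^2)$, and it is impossible at any width when $L\gg\sqrt T$.

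## 1 Introduction

A foundation model is often used by freezing its representation and fitting a linear predictor to a few labeled examples from the target domain. Shi et al. (2023) identified a tension in this practice. As contrastive pre-training data become more diverse, the representation becomes useful on more tasks but needs more labels on each. They explained this in a linear model, where diverse pre-training shrinks the weights of task-specific features and so inflates a Rademacher bound.

That analysis compares upper bounds for two particular representations, so it does not say whether the tension is inherent. In their model it is not. Each input there carries the private features of exactly one task. Summing the private blocks therefore gives one narrow representation that equals the specialized representation on every task.

Real inputs are relevant to several tasks at once: a photograph can contain a bird, a vehicle and a traffic sign. We add this co-occurrence to the model and optimize over all representations. An inherent trade-off then appears, and it is governed by the *product* of the width and the number of labels.

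The difficulty is that the training inputs depend on the task. A nonlinear representation can hide useful directions at very small scales, and a probe can expose them by cancelling the large components of several examples. Our lower bound shows that such schemes gain at most logarithmic factors.

The contributions are as follows.

- We characterize the minimizers of a contrastive loss at each width and bound their label complexity (Section 2.1).
- As our main result, we prove a matching lower bound for arbitrary representations of arbitrary nonlinear data (Section 2.2). It applies to every pre-training method.
- We show that the extra labels can be replaced by about as many unlabeled target examples (Section 2.2).

**Related Work on Lower Bounds for Linear Probes.** Predictors in the span of the training features are limited by dimension arguments (Warmuth & Vishwanathan, 2005; Kamath et al., 2020; Hsu, 2025). These arguments fix one input distribution for all tasks, so the span is independent of the task and the bound is on the minimum of width and sample size. The same minimum governs the random feature models of Mei et al. (2021). Our Lemma B.1 is a version of this argument. To our knowledge, no earlier result bounds the product for general representations.

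**Related Work on Superposition.** Our data model is close to the sparse feature model of Elhage et al. (2022). Take $r=1$. Garg et al. (2026) show that a linear encoder needs width $\tilde\Theta(L^2)$ for linear read-out to be accurate on *every* $L$-sparse input. Width $\tilde O(L)$ suffices for accuracy on a typical input (Vompa, 2026; see also Ivanitskiy et al., 2026). These results concern the existence of a read-out, whereas ours concerns the cost of learning one. We find that quadratic width is needed for label efficiency, even with average-case accuracy and nonlinear encoders.

## 2 Theoretical Analysis

We first set up the model. Section 2.1 gives the upper bound and Section 2.2 the lower bound. All proofs are in the appendix. The letters $c,C$ denote positive absolute constants.

**Hidden Features that Co-occur.** Fix integers $T\ge2$ and $r\ge1$, and fix $q\in(0,1)$ with $L:=qT\ge1$. Draw independent $a_t\sim\mathrm{Bernoulli}(q)$ and $\zeta_t\sim\mathcal N(0,I_r)$, and put $z_t=a_t\zeta_t$ for $t\in[T]$. In the terminology of Shi et al., $z_R=[z_1;\dots;z_T]$ holds the invariant features, and an independent standard Gaussian $z_U$ holds the spurious ones. The input is $x=g(z_R,z_U)$, where $g$ is any measurable map from whose output $z_R$ can be recovered.

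The pre-training distribution $\mathcal D$ is the law of $x$. Task $t$ lives on the subpopulation $\mathcal D_t=\mathcal D(\cdot\mid a_t=1)$. Its label is $y=u^\top z_t$ for an unknown unit vector $u$.

**Linear Probing.** A representation of width $k$ is any square-integrable map $\phi$ from inputs to $\mathbb R^k$. Given $m$ independent labeled examples from $\mathcal D_t$, a *span probe* outputs
$$\hat w=\sum_{i=1}^m c_i\,\phi(x_i).$$
The coefficients may depend arbitrarily on the data, and even on $t$ and $u$. This covers gradient descent and SGD from zero, and $\ell_2$-regularized empirical risk minimization with any loss. A bias term is a constant coordinate of $\phi$.

The *risk* is $\mathbb E(\hat w^\top\phi(x)-y)^2$. The expectation is over uniform $t$, uniform $u$, the sample, and a fresh $x\sim\mathcal D_t$. Predicting zero has risk $1$.

For $B\ge1$, the representation and probe are *$B$-bounded* if $\mathbb E_{\mathcal D}\|\phi\|^4\le B^4$ and $\mathbb E c_i^4\le B^4$ for all $i$. Our bounds depend only on $\log B$. For example, ridge regression on normalized features with an inverse-polynomial penalty is polynomially bounded.

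### 2.1 What Does Contrastive Learning Achieve?

A positive pair $(x,x^+)$ shares $z_R$ and has independent spurious features. A negative $x^-$ is an independent draw from $\mathcal D$. We use the objective of Shi et al. with a squared loss, which needs no norm constraint:
$$\min_\phi\ \mathbb E\Big[\big(1-\phi(x)^\top(\phi(x^+)-\mathbb E\phi(x^-))\big)^2\Big].\tag{1}$$
Put $N:=r+3(rL)^2/k$.

**Theorem 2.1.** *Let $x=M[z_R;z_U]$ with $M$ invertible, and let $k\le rT$ be a multiple of $r$. Then (1) has a minimizer among linear maps of width $k$. Every minimizer is a positive multiple of a map $\phi(x)=Wz_R$ whose Gram matrix $G=W^\top W$ satisfies*
$$G_{tt}=I_r\ \text{ for all } t,\qquad G^2=\frac{rT}{k}\,G.\tag{2}$$
*For any such $\phi$, and for every $t$ and $u$, the probe $\hat w=\frac1m\sum_iy_i\phi(x_i)$ has expected squared error at most*
$$\Big(\frac{rL}{k}-q\Big)+\frac{3N}{m}.$$

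Here $G_{st}$ denotes an $r\times r$ block of $G$. Condition (2) says that the task subspaces form a tight fusion frame. Thus contrastive learning keeps every task and spreads the tasks evenly over the available dimensions. The proof is a frame-potential argument (Benedetto & Fickus, 2003; Casazza & Fickus, 2009). The probe is the regression analogue of the mean classifier of Arora et al. (2019).

### 2.2 Can Any Representation Do Better?

**Theorem 2.2 (Main result).** *Suppose that a representation of width $k$ and a span probe with $m$ examples have risk at most $1/2$.*

1. *Then $k\ge rL/2$ and $m\ge\max\{r/2,\ rL^2/(27T)\}$.*
2. *If they are $B$-bounded, then*
$$mk\ \ge\ \frac{c\,(rL)^2}{\log^5(2rTB)}.$$

The map $Wz_R$ of Theorem 2.1 is a valid representation for every $g$. The two theorems therefore determine the frontier for nonlinear data as well.

**Corollary 2.3.** *Let $B\ge2rT$. Let $m^*(k)$ be the least $m$ for which some $B$-bounded representation of width $k$ and span probe reach risk at most $1/2$. If $k<rL/2$, then $m^*(k)=\infty$. If $k\ge\min\{5rL,rT\}$, then*
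$$\frac{c}{\log^5(2rTB)}\ \le\ \frac{m^*(k)}{r+(rL)^2/\min\{k,rT\}}\ \le\ C.$$

**When Both Properties Are Attainable.** The specialized representation $z_t$ needs $\Theta(r)$ labels. At the smallest width that allows universality, $k\asymp rL$, the label cost is $L$ times larger, up to logarithms. Doubling the width halves the excess cost until the width reaches $rT$, and further width does not help. Hence $\tilde O(r)$ labels are attainable exactly when $k=\tilde\Omega(rL^2)$ and $L=\tilde O(\sqrt T)$. If tasks are added at fixed frequency $q$ and fixed width $k\le rT$, the excess cost grows quadratically in $T$, whatever the pre-training method.

**Why Cancellation Does Not Help.** The proof of part 2 compares the probe with an observer who does not know the task. The observer asks yes/no questions about individual examples and builds a subspace $F$. It continues until the feature vectors, after projecting out $F$ and normalizing, are nearly orthogonal. A logarithmic potential shows that this takes only polylogarithmically many bits per example.

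Each bit reveals about $1/L$ bits about the task. After discarding a few examples, we can therefore make $F$ exactly independent of the task, and such a subspace is of little use. The remaining vectors are nearly orthogonal, so they cannot cancel. Together they capture only $\tilde O(mk/(rL^2))$ of the $r$ target dimensions.

**Paying with Unlabeled Target Data.** Shi et al. ease the trade-off by adapting the representation to the target domain. In our model, unlabeled target inputs remove the excess label cost entirely. Start from the probe $w_0$ of Theorem 2.1. On fresh batches of $n$ unlabeled inputs from $\mathcal D_t$, iterate
$$w_{j+1}=\frac1{\nu n}\sum_{i=1}^n\big(w_j^\top\phi(x_i)\big)\phi(x_i),\qquad \nu=1-q+\frac{rL}{k}.$$
This is self-training used as a spectral filter, a mechanism also studied by Wu et al. (2026).

**Proposition 2.4.** *Let $\phi=Wz_R$ satisfy (2), let $k\ge2rL$, and let $\varepsilon\in(0,1)$. With $O(r/\varepsilon)$ labels and $\lceil\log_2(N/r)\rceil$ unlabeled batches of size $O(N/\varepsilon)$, the expected squared error is at most $rL/k+\varepsilon$ for every $t$ and $u$.*

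Theorem 2.2 still applies to span probes when $m$ counts labeled and unlabeled examples together. For these probes, the cost can be moved to unlabeled data, but it cannot be avoided.

## 3 Conclusion and Future Work

When the features of different tasks co-occur, the trade-off between universality and label efficiency holds for every pre-training method, and contrastive learning on linear data lies on the optimal frontier. Our results concern squared error, independent activations and span probes. They do not limit a probe that knows the feature dictionary and searches over its blocks.

Three questions remain. (1) Does the product law hold for classification error? (2) Can the logarithmic factors and the dependence on $B$ be removed? (3) What replaces $L$ when activations are correlated?

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
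- J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- P. Casazza, M. Fickus. Minimizing fusion frame potential. *Acta Appl. Math.*, 2009.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.
- N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
- M. Ivanitskiy, J. Jasper, E. King, D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
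- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random features and kernel methods: Hypercontractivity and kernel matrix concentration. arXiv:2101.10588, 2021.
- A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- Z. Shi, J. Chen, K. Li, J. Raghuram, X. Wu, Y. Liang, S. Jha. The trade-off between universality and label efficiency of representations from contrastive learning. *ICLR*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.
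- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
- M. Warmuth, S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
- M. Wu, A. Yang, Q. Sun. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029, 2026.

# Appendix

We write $\mathbb E_t$ for expectation under $\mathcal D_t$ and $\operatorname{avg}_t$ for $\frac1T\sum_t$. The orthogonal projection onto $V$ is $P_V$. The positive part of a symmetric matrix $A$ is $A_+$.

## A Proofs for Section 2.1

**Proof of Theorem 2.1.** *Minimizers.* Write $\phi=Wz_R+W'z_U$, so that $\mathbb E\phi=0$. The product $\phi(x)^\top\phi(x^+)$ equals $z_R^\top Gz_R$ plus three terms. Given $z_R$, these terms are centered and uncorrelated, and one has variance $\|W'^\top W'\|_F^2$. All three vanish when $W'=0$, so a minimizer has $W'=0$.

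Expanding the variance of $z_R^\top Gz_R$, the loss is then
$$(1-q\operatorname{tr}G)^2+2q^2\|G\|_F^2+q(1-q)\sum_t\big(2\|G_{tt}\|_F^2+(\operatorname{tr}G_{tt})^2\big).$$
Fix $s=\operatorname{tr}G$. Since $G$ has rank at most $k$, Cauchy–Schwarz gives
$$\|G\|_F^2\ge\frac{s^2}{k},\qquad\sum_t\|G_{tt}\|_F^2\ge\frac{s^2}{rT},\qquad\sum_t(\operatorname{tr}G_{tt})^2\ge\frac{s^2}{T}.$$
All three are equalities exactly when $G$ is a multiple of a matrix satisfying (2).

Such a matrix exists. By the Schur–Horn theorem there is a symmetric $T\times T$ matrix $G_0$ with unit diagonal, with $k/r$ eigenvalues equal to $rT/k$, and with all other eigenvalues zero. Take $G_0\otimes I_r$. Finally, the resulting quadratic in $s$ has its minimum at some $s>0$.

*Risk.* Fix $t$ and $u$. Write $z=z_R$ and $\beta=rL/k$, and let $\iota:\mathbb R^r\to\mathbb R^{rT}$ embed block $t$. Then
$$D:=\mathbb E_tzz^\top=qI+(1-q)\iota\iota^\top,\qquad qG^2=\beta G,\qquad\iota^\top G\iota=I.$$
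The prediction is $\theta_0^\top z$, where $\theta_0=W^\top\hat w$ is an average of $m$ independent copies of $yGz$. Its mean is $G\iota u$. With $\|v\|_D^2=v^\top Dv$, the squared bias is
$$\|G\iota u-\iota u\|_D^2=q(\|G\iota u\|^2-1)=\beta-q.$$

Given $a$, the vector $z$ is Gaussian with some covariance $D_a$. Hence, for any vector $\theta$ and any $Q\succeq0$,
$$\mathbb E[(\theta^\top z)^2z^\top Qz\mid a]\le3\,(\theta^\top D_a\theta)\operatorname{tr}(QD_a).\tag{3}$$
Take $\theta=\iota u$ and $Q=GDG$. The variance is then at most $\frac3m\operatorname{tr}(GDGD)$, and
$$\operatorname{tr}(GDGD)=\beta rL+2(1-q)\beta r+(1-q)^2r\le N.\qquad\square$$

## B Proofs for Section 2.2

### B.1 Captured dimension and part 1 of Theorem 2.2

The coordinates $z_{t,1},\dots,z_{t,r}$ are orthonormal in $L^2(\mathcal D_t)$. For a finite-dimensional subspace $\mathcal V$ of a Hilbert space containing $L^2(\mathcal D_t)$, define
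$$\operatorname{cap}_t(\mathcal V)=\sum_{j=1}^r\|P_{\mathcal V}z_{t,j}\|^2\ \le r.$$
This is the squared Hilbert–Schmidt norm of the projection from $\mathcal V$ to the span of the $z_{t,j}$. It is monotone in $\mathcal V$ and satisfies
$$\operatorname{cap}_t(\mathcal V+\mathcal V')\le\operatorname{cap}_t(\mathcal V)+\dim\mathcal V',\qquad\mathbb E_u\operatorname{dist}^2(u^\top z_t,\mathcal V)=1-\frac{\operatorname{cap}_t(\mathcal V)}r.\tag{4}$$

**Lemma B.1.** *If a subspace $\mathcal F\subset L^2(\mathcal D)$ does not depend on $t$, then $\operatorname{avg}_t\operatorname{cap}_t(\mathcal F)\le\dim\mathcal F/L$.*

*Proof.* Let $P^a$ project onto $\mathcal F$ in $L^2(\mathcal D(\cdot\mid a))$. The active coordinates are orthonormal in this space, so $\sum_{t,j}a_t\|P^az_{t,j}\|^2\le\dim\mathcal F$. Letting the approximating function depend on $a$ can only reduce the error. Hence $q\operatorname{cap}_t(\mathcal F)\le\mathbb E\,a_t\sum_j\|P^az_{t,j}\|^2$. Sum over $t$. $\square$

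We use the following consequence of Chebyshev's inequality twice:
$$\text{a binomial variable with mean at least }8m\text{ is below }m\text{ with probability at most }1/6.\tag{5}$$

**Proof of part 1.** The predictor lies in $\mathcal V=\operatorname{span}\{\phi(x_i)^\top\phi(\cdot)\}$, which does not depend on $u$. By (4), $\mathbb E\operatorname{cap}_t(\mathcal V)\ge r/2$, and so $m\ge r/2$. Lemma B.1, applied to the span of the coordinates of $\phi$, gives $k\ge rL/2$.

Next draw a pool of $\lceil8m/q\rceil\le9m/q$ inputs from $\mathcal D$, independently of $t$. Use the first $m$ with $a_t=1$ as the sample, adding fresh draws if there are too few. Applying (5), and Lemma B.1 to the function space spanned by the pool, gives $r/2\le9m/(qL)+r/6$. Hence $m\ge rL^2/(27T)$. $\square$

### B.2 Two probabilistic lemmas

We use two known inequalities for independent symmetric $d\times d$ random matrices $Y_i$, applied only to bounded matrices. The first is from Tropp (2012, Lemma 3.4):
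$$\mathbb E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Y_i}.\tag{6}$$
The second holds when all $Y_i\succeq0$ (Tropp, 2016):
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2d)\,\mathbb E\max_i\|Y_i\|.\tag{7}$$

The first lemma says that conditioning on a random task changes second moments in few directions. It is in the spirit of the random access code bound of Nayak (1999).

**Lemma B.2.** *Let $\xi(x)\in\mathbb R^d$ and $\omega(x)\ge\|\xi(x)\|^2$, with $0<\mathbb E_{\mathcal D}\omega^2<\infty$. Put $S=\mathbb E_{\mathcal D}\xi\xi^\top$ and $S_t=\mathbb E_t\xi\xi^\top$. Then $\operatorname{avg}_t\operatorname{tr}(S_t-2S)_+$ and $\operatorname{avg}_t\operatorname{tr}(S/2-S_t)_+$ are both at most*
$$\frac{\mathbb E_{\mathcal D}\omega}{L}\log\frac{(d+1)\,\mathbb E_{\mathcal D}\omega^2}{(\mathbb E_{\mathcal D}\omega)^2}.$$

*Proof.* Expectations are under $\mathcal D$. For fixed symmetric matrices $A_t$, let
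$$Y=\sum_t\big(a_tA_t-q(e^{A_t}-I)\big),\qquad\sigma=\max\{\lambda_{\max}(Y),0\}.$$
We have $\log\mathbb Ee^{a_tA_t}\preceq q(e^{A_t}-I)$. So (6) and the monotonicity of $\operatorname{tr}\exp$ give $\mathbb E\operatorname{tr}e^Y\le d$, and hence $\mathbb Ee^\sigma\le d+1$.

Write $\sigma=\log(e^\sigma/\omega)+\log\omega$. Apply Jensen's inequality to each term under the law with density $\omega/\mathbb E\omega$. This gives
$$q\sum_t\operatorname{tr}\big(A_tS_t-(e^{A_t}-I)S\big)=\mathbb E\,\xi^\top Y\xi\le\mathbb E\,\omega\sigma\le\mathbb E\omega\cdot\log\frac{(d+1)\mathbb E\omega^2}{(\mathbb E\omega)^2}.$$
For the first claim, let $A_t$ project onto the positive eigenspace of $S_t-2S$, and use $e-1\le2$. For the second, let $-A_t$ project onto the positive eigenspace of $S/2-S_t$, and use $1-1/e\ge1/2$. $\square$

The second lemma uses the standard decoupling argument for matrices with independent columns (Vershynin, 2012).

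**Lemma B.3.** *Let $v_1,\dots,v_n\in\mathbb R^k$ be independent, with $\|v_i\|\le1$ and $\sum_i\mathbb Ev_iv_i^\top\preceq\delta I$ for some $\delta\le1$. Suppose $\Pr(\langle v_i,v\rangle^2>\gamma)\le\eta$ for all $i$ and all $\|v\|\le1$. Let $O$ be their Gram matrix with its diagonal set to zero, and let $\ell=\log(2nk)$. Then*
$$\mathbb E\|O\|^2\le C(\delta\ell+\gamma\ell^2+n^2\eta\ell).$$

*Proof.* Let $s_i=\sum_{j\ne i}\langle v_i,v_j\rangle^2$, and let $s_i'$ be this sum with each term capped at $\gamma$. Conditioning on $v_i$ gives $\mathbb Ee^{s_i'/\gamma}\le e^{2\delta/\gamma}$. Therefore
$$\mathbb E\max_is_i\le2\delta+\gamma\log n+n^2\eta.$$

For a uniformly random $\mathcal I\subset[n]$, the matrix $O$ is four times the expectation of its zero-padded block $O_{\mathcal I,\mathcal I^c}$. So it suffices to bound $\mathbb E\|O_{\mathcal I,\mathcal I^c}\|^2$ for fixed $\mathcal I$.

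Let $Q$ have columns $v_j$ for $j\notin\mathcal I$. Then $\|O_{\mathcal I,\mathcal I^c}\|^2=\|\sum_{i\in\mathcal I}Q^\top v_iv_i^\top Q\|$. Applying (7) conditionally on $Q$ bounds its expectation by $2\delta\,\mathbb E\|Q\|^2+C\ell\,\mathbb E\max_is_i$. A second use of (7) gives $\mathbb E\|Q\|^2\le C\ell$. $\square$

### B.3 The test distribution

We now begin the proof of part 2. We may assume $m,k\le(rT)^2$, since the claim is trivial otherwise. Recall that $1/q\le T$. Set
$$\Lambda=\log(2rTB),\qquad\tau^2=(10^4m^2B^4T)^{-1},$$
$$\Sigma=\mathbb E_{\mathcal D}\phi\phi^\top+\tau^2I,\qquad\xi=\Sigma^{-1/2}\phi,\qquad\psi=\Sigma^{1/2}\phi.$$
Define an injective linear map $J_t:\mathbb R^k\to L^2(\mathcal D_t)\oplus\mathbb R^k$ by
$$J_tv=(v^\top\xi,\ \tau\Sigma^{-1/2}v).$$
The probe corresponds to $\hat v=\Sigma^{1/2}\hat w=\sum_ic_i\psi(x_i)$, and
$$\|J_t\hat v-(y,0)\|^2=\mathbb E_t(\hat w^\top\phi-y)^2+\tau^2\|\hat w\|^2.\tag{8}$$

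For $V\subset\mathbb R^k$, write $\operatorname{cap}_t(V)$ for $\operatorname{cap}_t(J_tV)$. The second component of $J_t$ only increases distances to the $z_{t,j}$, so Lemma B.1 applies to this quantity too.

Let $S,S_t$ be the second moments of $\xi$, as in Lemma B.2. Then $S=I-\tau^2\Sigma^{-1}\preceq I$ and $S_t\preceq S/q$. Consequently
$$J_t^*J_t=S_t+I-S\preceq TI.\tag{9}$$

**Lemma B.4.** *There are numbers $\kappa_t$ with $\operatorname{avg}_t\kappa_t\le Ck\Lambda/L$ and the following property. For each $t$ and each subspace $F\subset\mathbb R^k$, there is $A\succeq0$ with $\operatorname{tr}A\le\kappa_t$ such that every subspace $X\subset F^\perp$ satisfies*
$$\operatorname{cap}_t(F+X)\le72\operatorname{cap}_t(F)+18\operatorname{tr}(P_XA).$$

*Proof.* Let $A^+=(S_t-2S)_+$, $A^-=(S/2-S_t)_+$ and $K_t=\mathbb E_tz_t\xi^\top$. By (9),
$$\tfrac12I-A^-\preceq J_t^*J_t\preceq2I+A^+.\tag{10}$$
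Put $\kappa_t=4\operatorname{tr}A^-+\operatorname{tr}A^++\|K_t\|_F^2$.

Apply Lemma B.2 with $\omega=1+\|\xi\|^2$. Here $1\le\mathbb E\omega\le k+1$ and $\mathbb E\omega^2\le2+2B^4/\tau^4$, so $\operatorname{avg}_t\operatorname{tr}A^\pm\le Ck\Lambda/L$. The functions $z_{t,j}/\sqrt q$ are orthonormal in $L^2(\mathcal D)$, so Bessel's inequality gives $q\sum_t\|K_t\|_F^2\le\operatorname{tr}S\le k$. This proves the bound on $\operatorname{avg}_t\kappa_t$.

On $F^\perp$, consider the quadratic form $\Gamma(b)=\min_{f\in F}\|J_t(f+b)\|^2$. Its minimizer $f(b)$ is linear in $b$. Let $X_0$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $1/4$. For $b\in X_0$ and $v=f(b)+b$, (10) gives
$$v^\top A^-v\ge\|v\|^2/2-\|b\|^2/4\ge\|v\|^2/4.$$
These $v$ form a space of dimension $\dim X_0$, so $\dim X_0\le4\operatorname{tr}A^-$. Thus $A=P_{X_0}+A^++K_t^\top K_t$ has trace at most $\kappa_t$.

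Given $X$, compress $A$ to $X$, and let $X'$ be spanned by the eigenvectors with eigenvalue at most $1/2$. Its codimension in $X$ is at most $2\operatorname{tr}(P_XA)$. For $v=f+b$ with $f\in F$ and $b\in X'$,
$$\|J_tv\|^2\ge\Gamma(b)\ge\tfrac14(\|b\|^2-\|P_{X_0}b\|^2)\ge\tfrac18\|b\|^2.$$
Also $\|J_tb\|^2\le\frac52\|b\|^2\le20\|J_tv\|^2$ by (10). So the maps $J_tv\mapsto J_tf$ and $J_tv\mapsto b$ have norms at most $6$ and $\sqrt8$.

The inner products of $J_tv$ with the $z_{t,j}$ are those of $J_tf$ plus $K_tb$. Taking Hilbert–Schmidt norms gives
$$\operatorname{cap}_t(F+X')\le72\operatorname{cap}_t(F)+16\operatorname{tr}(P_XK_t^\top K_t).$$
Adding the codimension of $X'$ by (4) completes the proof. $\square$

### B.4 The training sample

For a subspace $F$, let $d_F(x)=\|P_{F^\perp}\psi(x)\|$. Define the normalized residual
$$\chi_F(x)=\begin{cases}P_{F^\perp}\psi(x)/d_F(x)&\text{if }d_F(x)\ge\tau,\\0&\text{otherwise.}\end{cases}$$
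Fix an integer $n$ and numbers $\delta,\gamma,p\in(0,1)$.

The observer faces $n$ independent inputs from $\mathcal D$. It maintains a subspace $F$, initially $\{0\}$, and cells $\Omega_1,\dots,\Omega_n$, initially the whole input space. It repeats the following steps, making a fixed choice whenever several are available.

1. If a unit vector $v$ has $\sum_i\mathbb E_{\mathcal D}[\langle\chi_F,v\rangle^2\mid\Omega_i]>\delta$, add $v$ to $F$.
2. Otherwise, suppose that for some $i$ and unit vector $v$ the set $E=\{\langle\chi_F,v\rangle^2>\gamma\}$ has $\mathcal D(E\mid\Omega_i)>p$. Ask whether input $i$ lies in $E$. If so, replace $\Omega_i$ by $\Omega_i\cap E$ and add $v$ to $F$. If not, replace $\Omega_i$ by $\Omega_i\setminus E$.
3. If neither step applies, stop.

The list of answers is the *transcript*. Given the transcript, the inputs are independent with laws $\mathcal D(\cdot\mid\Omega_i)$. The logarithmic dependence on scale in the next lemma resembles that in outlier removal (Dunagan & Vempala, 2004).

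**Lemma B.5.** *The observer stops almost surely. At that time,*
$$\mathbb E\dim F\le\frac{Cn\Lambda}{\min\{\delta,\gamma\}},\qquad\mathbb E\sum_i\log\frac1{\mathcal D(\Omega_i)}\le\frac{Cn\Lambda\log(e/p)}{\gamma}.$$

*Proof.* Let $h_F=\log(1+d_F^2/\tau^2)$ and $\Phi=\sum_i\mathbb E_{\mathcal D}[h_F\mid\Omega_i]\ge0$. Since $\mathbb E_{\mathcal D}\|\psi\|^2\le2B^4$, Jensen's inequality gives $\Phi\le Cn\Lambda$ initially.

Adding a unit vector $v$ to $F$ multiplies $d_F^2$ by at most $1-\langle\chi_F,v\rangle^2$. Since $d_F\ge\tau$ wherever $\chi_F\ne0$, this lowers $h_F$ pointwise by at least $\langle\chi_F,v\rangle^2/2$. Step 1 therefore lowers $\Phi$ by at least $\delta/2$.

Consider step 2, with probability $\pi>p$ of a yes. Splitting the cell preserves $\Phi$ in expectation, and a yes then lowers it by at least $\gamma/2$. Hence
$$\delta\,\mathbb E[\text{number of uses of step 1}]+\gamma\,\mathbb E\sum_{\text{questions}}\pi\le Cn\Lambda.$$
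This proves termination and the bound on $\dim F$.

The transcript has probability $\prod_i\mathcal D(\Omega_i)$, so the last quantity in the lemma is its entropy. Each answer contributes at most $\pi\log(e/\pi)\le\pi\log(e/p)$. $\square$

Short transcripts are known to reveal little about a planted coordinate (Shamir, 2014; Braverman et al., 2016). When $r$ is large, however, our transcript can be long enough to identify $t$. We therefore use a coupling that discards the revealing examples.

**Lemma B.6.** *Fix $t$. Take $n$ independent slots, each holding a draw from $\mathcal D_t$ with probability $1/4$ and empty otherwise. The observer's questions can be answered by a randomized rule, which may discard the contents of slots, so that the following hold.*

*(a) The transcript has the same law as in Lemma B.5.*

*(b) Given the transcript, the final slots are independent. Slot $i$ holds a point in a set $E$ with probability at most $\mathcal D_t(E\cap\Omega_i)/(4\mathcal D(\Omega_i))$.*

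*(c) The expected number of discarded points is at most $\frac12\sum_i\mathbb E(\rho_i-2)_+$, where $\rho_i=\mathcal D_t(\Omega_i)/\mathcal D(\Omega_i)$ at termination.*

*Proof.* Define $\rho_i$ in the same way at all times. Let $\sigma_i$ indicate that $\rho_i$ has never exceeded $4$. We maintain the following invariant, which holds initially. Given the transcript so far, the slots are independent, and slot $i$ holds a point in $E$ with probability
$$\sigma_i\,\frac{\mathcal D_t(E\cap\Omega_i)}{4\mathcal D(\Omega_i)}.$$

Suppose a question splits $\Omega_i$ into $\Omega^0$ and $\Omega^1$, and let $\pi_j=\mathcal D(\Omega^j\mid\Omega_i)$. Null cells can be ignored. Let $\sigma^j,\rho^j$ be the values after answer $j$, and put $o_j=\sigma^j\rho^j/4\in[0,1]$. Answer as follows.

- If the slot holds a point in $\Omega^j$ and $\sigma^j=1$, answer $j$. This has probability $\pi_jo_j$.
- In all other cases, empty the slot and answer $j$ with probability proportional to $\pi_j(1-o_j)$.

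The second case has total probability $\sum_j\pi_j(1-o_j)$. So the answer is $j$ with probability exactly $\pi_j$, and Bayes' rule gives the required law for slot $i$. The other slots are not consulted, so independence is preserved. This proves (a) and (b).

Under the law in (a), $\rho_i$ is a martingale with mean $1$, bounded by $1/q$. The probability of a discard in slot $i$ is therefore
$$\tfrac14-\tfrac14\mathbb E\sigma_i\rho_i=\tfrac14\mathbb E(1-\sigma_i)\rho_i,$$
with values taken at termination. Optional stopping at the first time $\rho_i>4$ gives $\mathbb E(1-\sigma_i)\rho_i\ge4\,\mathbb E(1-\sigma_i)$. Hence
$$\mathbb E(1-\sigma_i)\rho_i\le2\,\mathbb E(1-\sigma_i)(\rho_i-2)\le2\,\mathbb E(\rho_i-2)_+.\qquad\square$$

### B.5 Proof of part 2 of Theorem 2.2

For a small absolute constant $c_0$, set
$$n=32m,\qquad\delta=\frac{c_0rL}{k\Lambda},\qquad\gamma=\frac{c_0}{\Lambda^2},\qquad p=\frac{c_0q}{n^2\Lambda}.$$
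Part 1 gives $\delta\le2c_0/\Lambda$.

Draw $t$ uniformly and run Lemma B.6. By (a), *the transcript is independent of $t$*. Use the initial contents of the first $m$ filled slots as training inputs, adding fresh draws if there are too few. These are $m$ independent draws from $\mathcal D_t$. Draw $u$ independently of everything so far. Lemma B.5 gives
$$H:=\mathbb E\sum_i\log\frac{k+1}{\mathcal D(\Omega_i)}\le C'm\Lambda^4,\qquad\mathbb E\dim F\le\frac{C'm\Lambda^3}{\delta},\tag{11}$$
where $C'$ depends only on $c_0$.

**Step 1: Few directions are exceptional.** Apply Lemma B.2 to the scalar function $\mathbf 1_{\Omega_i}$, with $\omega=\mathbf 1_{\Omega_i}$. Together with Lemma B.6(c), this shows that at most $H/L$ points are discarded in expectation.

Let $\chi_i$ be $\chi_F$ evaluated at the final content of slot $i$, or $0$ if the slot is empty. Put
$$\bar S=\sum_i\mathbb E[\chi_i\chi_i^\top\mid t,\text{transcript}].$$
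Apply Lemma B.2 to $\chi_F\mathbf 1_{\Omega_i}$, again with $\omega=\mathbf 1_{\Omega_i}$. With Lemma B.6(b) and the observer's stopping condition, this gives
$$\bar S\preceq\sum_i\frac{\mathbb E_t[\chi_F\chi_F^\top\mathbf 1_{\Omega_i}]}{4\mathcal D(\Omega_i)}\preceq\frac\delta2I+\Delta,\qquad\Delta\succeq0,\qquad\mathbb E\operatorname{tr}\Delta\le\frac HL.$$

Let $Z\subset F^\perp$ be spanned by the eigenvectors of $\bar S$ with eigenvalue above $\delta$. Then $\delta\dim Z\le\operatorname{tr}(P_Z\bar S)\le\frac\delta2\dim Z+\operatorname{tr}\Delta$. Therefore
$$\mathbb E\dim Z\le\frac{2H}{\delta L},\qquad\mathbb E\operatorname{tr}(P_Z\bar S)\le\frac{2H}L.$$
Call slot $i$ *exceptional* if $\|P_Z\chi_i\|^2>1/2$. The expected number of exceptional slots is at most $4H/L$.

**Step 2: The other residuals cannot cancel.** Put $v_i=\chi_i-P_Z\chi_i\in F^\perp$. Given $t$ and the transcript, these vectors are independent and satisfy $\sum_i\mathbb Ev_iv_i^\top\preceq\delta I$.

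For $\|v\|\le1$ we have $\langle v_i,v\rangle=\langle\chi_i,P_{Z^\perp}v\rangle$. The stopping condition, Lemma B.6(b) and $\mathcal D_t\le\mathcal D/q$ then give $\Pr(\langle v_i,v\rangle^2>\gamma)\le p/q$. So Lemma B.3 yields $\mathbb E\|O\|^2\le Cc_0$.

Let $\mathcal G$ be the event that $\|O\|\le1/4$ and at least $m$ slots were initially filled. By (5) and Markov's inequality, $\Pr(\mathcal G^c)\le\frac16+\frac1{20}$ when $c_0$ is small.

Let $X$ be the span of those $v_i$ with $\|v_i\|^2\ge1/2$. On $\mathcal G$ their Gram matrix is at least $I/4$, so $P_X\preceq4\sum_iv_iv_i^\top$. The matrix $A$ of Lemma B.4 depends only on $t$ and $F$. Hence, for small $c_0$,
$$18\,\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}(P_XA)]\le72\,\delta\operatorname{avg}_t\kappa_t\le Cc_0r\le r/20.$$

**Step 3: An upper bound on the captured dimension.** On $\mathcal G$, let $V$ be spanned by $F$, $X$, $Z$, the exceptional $\chi_i$, and the vectors $\psi(x)$ of discarded points. Off $\mathcal G$, let $V=\mathbb R^k$.

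Since $F$ is independent of $t$, Lemma B.1 gives $\mathbb E\operatorname{cap}_t(F)\le\mathbb E\dim F/L$. Combining this with Lemma B.4, (4) and (11),
$$\mathbb E\operatorname{cap}_t(V)\le\Big(\frac16+\frac1{10}\Big)r+\frac{72\,\mathbb E\dim F}L+\Big(\frac2\delta+5\Big)\frac HL\le0.27\,r+\frac{C''m\Lambda^4}{\delta L},\tag{12}$$
where $C''$ depends only on $c_0$.

**Step 4: A lower bound on the captured dimension.** Every $\chi_i$ lies in $V$, because it is zero, is exceptional, or belongs to $X+Z$. So every training vector $\psi(x_i)$ is within distance $\tau$ of $V$, and $\operatorname{dist}(\hat v,V)\le\tau\sum_i|c_i|$. By (9) and $B$-boundedness,
$$\mathbb E\operatorname{dist}^2(J_t\hat v,J_tV)\le T\tau^2m^2B^2\le10^{-4}.$$
Cauchy–Schwarz and $\mathcal D_t\le T\mathcal D$ give $\tau^2\,\mathbb E\|\hat w\|^2\le\tau^2m^2B^4\sqrt T\le10^{-4}$. The risk is at most $1/2$, so (8) and the triangle inequality yield
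$$\mathbb E\operatorname{dist}^2\big((y,0),J_tV\big)\le\big(\sqrt{0.5001}+0.01\big)^2<0.55.$$
The space $V$ does not depend on $u$. Thus (4) gives $\mathbb E\operatorname{cap}_t(V)\ge0.45\,r$.

Comparing with (12),
$$0.18\,r\le\frac{C''m\Lambda^4}{\delta L}=\frac{C''}{c_0}\cdot\frac{mk\Lambda^5}{rL^2},$$
which is the claimed bound. $\square$

### B.6 Proofs of Corollary 2.3 and Proposition 2.4

**Proof of Corollary 2.3.** The lower bounds follow from Theorem 2.2. For the upper bound, let $k'$ be the largest multiple of $r$ not exceeding $\min\{k,rT\}$. Use a map $Wz_R$ satisfying (2) at width $k'$, padded with zeros.

Either $k'=rT$, or $k'\ge4k/5\ge4rL$. In both cases $rL/k'-q\le1/4$. So $m=\lceil12(r+3(rL)^2/k')\rceil$ labels give risk at most $1/2$. The pair is $2rT$-bounded, because $\mathbb E\|\phi\|^4\le T^2\,\mathbb E\|z_R\|^4\le3r^2T^4$ and $\mathbb Ec_i^4\le3$. $\square$

**Proof of Proposition 2.4.** Use the notation of Appendix A. Here $q\le\beta\le1/2$ and $1\le\nu\le2$. Write
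$$\theta_j=W^\top w_j=G\iota\alpha_j+e_j,\qquad\alpha_j=\iota^\top\theta_j.$$
Then $e_j$ lies in the range of $G$ and $\iota^\top e_j=0$. It follows that
$$GDG\iota=\nu G\iota,\qquad GDe_j=\beta e_j,\qquad\|\theta_j\|_D^2=\nu\|\alpha_j\|^2+\|e_j\|_D^2.$$
Given $\theta_j$, the means of $\alpha_{j+1}$ and $e_{j+1}$ are therefore $\alpha_j$ and $(\beta/\nu)e_j$. In particular, $\mathbb E\alpha_j=u$ and $\mathbb Ee_j=0$ for all $j$.

Averaging (3) over the independent $a_s$ gives
$$\mathbb E_t[(\theta^\top z)^2z^\top Qz]\le3\|\theta\|_D^2\big(\operatorname{tr}(QD)+\max_s\operatorname{tr}Q_{ss}\big).$$
Every block of $G$ has operator norm at most $1$. So the right side is at most $9r\|\theta\|_D^2$ for $Q=G\iota\iota^\top G$, and at most $9N\|\theta\|_D^2$ for $Q=GDG$.

Put $\eta=\varepsilon/21$ and $K=N/r$, and take $m\ge9r/\eta$ and $n\ge9N/\eta$. Let $s_j=\mathbb E\|\alpha_j-u\|^2$ and $b_j=\mathbb E\|e_j\|_D^2$. Then $s_0\le\eta$ and $b_0\le\eta K$. As long as $s_j\le1$, we have $\mathbb E\|\theta_j\|_D^2\le4+b_j$, and hence
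$$b_{j+1}\le\frac{b_j}4+\eta(4+b_j)\le\frac{b_j}2+4\eta,\qquad s_{j+1}\le s_j+\frac\eta K(4+b_j).$$

Let $J=\lceil\log_2K\rceil\le K$. Induction gives, for $j\le J$,
$$b_j\le2^{-j}\eta K+8\eta,\qquad s_j\le5\eta+10\eta^2\le6\eta.$$
The final error is $(\beta-q)+\nu s_J+b_J\le\beta+21\eta=rL/k+\varepsilon$. $\square$
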